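\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}[thm]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smoothed Welfare Maximization for Every VC Class:\\ Local Minimax Guarantees and Regret Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For threshold policies, smoothing the empirical welfare makes regret converge faster. \citet{crippa} asked whether the faster rate is optimal, and whether smoothing extends to every class for which the Empirical Welfare Maximizer (EWM) is used. I answer both questions for experiments with a known propensity score, sub-exponential outcomes and a bounded covariate density. Smoothness refers to the product of that density and the conditional treatment effect. I construct one policy that is not told which of a nested list of symmetric convex smoothness classes contains the truth. Take any policy class of VC dimension $v$ and any distribution that admits regular perturbations. For large $n$, with probability $1-1/n$, regret is at most a multiple $\log(ev)$ of $1/n$ plus a local minimax benchmark. The benchmark is the regret of an oracle who knows the truth up to a small perturbation in a fixed multiple of the smoothness class, averaged over sample sizes $cn/j^2$ with weights $2^{-j}$. This requires no margin condition, unique optimum or correct specification. If the decision boundary is nondegenerate and smoothness has order $\beta\ge1$, regret is at most of order $((v+\log n)/n)^{2\beta/(2\beta+1)}$. The exponent does not depend on the number of covariates and cannot be improved. The corresponding exponent for the EWM is $2/3$.
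\end{abstract}

\section{Introduction}

Eligibility for a public program is usually decided by a rule of a prescribed form: a cutoff, a point score, a short decision tree. When an experiment is available, the standard way to choose among such rules is the Empirical Welfare Maximizer (EWM) policy of \citet{kt}. Its appeal is generality. It applies to every class of finite VC dimension, and the class need not contain the first-best rule.

\citet{crippa} showed that the EWM leaves welfare unclaimed when treatment effects vary smoothly. For a single cutoff, its regret is of order $n^{-2/3}$. His Smoothed Welfare Maximizer (SWM) policy reaches $n^{-4/5}$ with two derivatives, and more with further derivatives. The argument expands welfare around a unique optimal cutoff and uses a known order of smoothness. He left open whether these rates are optimal, and whether smoothing can be made as general as the EWM. This paper addresses both questions. I assume a known propensity score, sub-exponential outcomes and a bounded covariate density. Smoothness is imposed on the product of the density and the conditional average treatment effect (CATE).

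My first contribution is a guarantee that holds distribution by distribution. The Iterated Smoothed Welfare Maximizer (ISWM) policy receives a nested list of symmetric convex smoothness classes, and is not told which one is right. I compare it with an oracle. The oracle knows the right class, and knows the distribution up to a perturbation that lies in a fixed multiple of that class and has size about $\sqrt{v\log n/n}$. Theorem \ref{thm:main} bounds the $1-1/n$ quantile of the ISWM's regret by the oracle's minimax quantile, provided that these perturbations are statistically regular and $n$ is large. The costs are a factor of order $\log(ev)$, an additive $1/n$, and smaller samples for the oracle: sizes $cn/j^2$, averaged with weights $2^{-j}$. The same policy covers ties, flat treatment effects and misspecified classes.

My second contribution is an explicit rate. Suppose smoothness has order $\beta\ge1$ and the decision boundary is nondegenerate. For every VC class, Theorem \ref{thm:rate} gives regret at most of order
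\[
\left(\frac{v+\log(K/\delta)}{n}\right)^{\frac{2\beta}{2\beta+1}}
\]
with probability $1-\delta$, where $K$ is the length of the list. The exponent for one cutoff thus holds for classes with no parametrization and any number of covariates, although the constant depends on that number. Theorem \ref{thm:fixed} shows that, when $\beta$ is known, an explicit fixed-bandwidth policy attains the exponent up to a logarithm. Theorem \ref{thm:lower} gives lower bounds, which imply that Crippa's exponents are minimax optimal.

\subsection{Related Literature}

Under a margin condition with exponent one, the known bounds for VC classes are of order $(v/n)^{2/3}$ up to logarithms \citep{mn,kt}; \citet{hwx} study the logarithmic factor. These bounds make no use of smoothness. Plug-in rules use smoothness but ignore the policy class, and reach $n^{-2\beta/(2\beta+d)}$ with $d$ covariates \citep{at}. Exponents free of $d$ are known for linear index rules \citep{h92,h93,fnz}. \citet{cg} obtain them for integrals over hypersurfaces and discuss applications to index models. I am not aware of an earlier result of this kind for arbitrary VC classes.

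The choice of smoothing weights draws on the duality of \citet{donoho} between linear estimators and hard pairs of distributions. With this duality, \citet{yata} finds the exact minimax regret choice between two policies in a Gaussian model. \citet{jn} estimate many linear forms at once and prove near-optimality for structured signal sets and norms. These papers consider the worst case over a known convex set. My guarantee is specific to each distribution, and the set is unknown.

Benchmarks attached to a single distribution appear in \citet{cl} and \citet{zcdl} for convex functions, and in \citet{li} for contextual bandits. Working with regret quantiles follows \citet{mt}. I borrow three further ideas. Refining estimates of all welfare gaps in rounds is common in the bandit literature \citep{ks,li}. Selecting a smoothness class by pairwise comparisons is due to \citet{lepski}. Bounding a conditional mean by a relative entropy is the argument of \citet{bg} and \citet{rz}.

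Section \ref{sec:overview} describes the problem and the approach. Section \ref{sec:formal} states the results, Section \ref{sec:ill} applies them to common policy classes, and Section \ref{sec:concl} concludes. Proofs are in the appendix.

\section{Overview of the Problem}\label{sec:overview}

Individuals have potential outcomes $Y_0,Y_1$ and covariates $X\in\mathbb{R}^d$. A policy is a measurable map $\pi:\mathbb{R}^d\to\{0,1\}$ from a given class $\Pi$. Let $f$ be the unknown density of $X$ with respect to a known probability measure $\mu$. Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Under a distribution $P$, welfare equals $\E[Y_0]+\ip{g}{\pi}$, where
\[
g(x)=g_P(x)=f(x)\,\E[Y_1-Y_0\mid X=x].
\]
Define the value of the class and the regret of a policy by
\[
V(g)=\sup_{\pi\in\Pi}\ip{g}{\pi},\qquad \Rg_g(\pi)=V(g)-\ip{g}{\pi}.
\]
I drop the subscript at the true $g$.

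The policymaker observes $n$ independent copies of $(Y,D,X)$, where $D$ is the treatment and $p(x)=\E[D\mid X=x]$. Put $\Gamma=DY/p(X)-(1-D)Y/(1-p(X))$. A \emph{smoothing} $b$ assigns a bounded measurable weight function $b_\pi$ to each policy. On a sample of size $m$ it gives the objective
\[
\hat S_b(\pi)=\frac1m\sum_{i=1}^m\Gamma_i\,b_\pi(X_i).
\]
The EWM takes $b_\pi=\pi$. Crippa's SWM replaces the indicator of a half-line by an integrated kernel.

Worst-case regret over a whole smoothness class does not reveal the gain from smoothing. Constant effects of size $\pm n^{-1/2}$ are perfectly smooth, and they already force regret of order $n^{-1/2}$ for thresholds. A local criterion is needed. Since a general class offers no parameter in which to expand welfare, I use the second difference of the value,
\[
\Dd(u)=V(g+u)+V(g-u)-2V(g)\ge0.
\]
Every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:pair}
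\Rg_{g+u}(\pi)+\Rg_{g-u}(\pi)=\Dd(u)+2\Rg_g(\pi).
\end{equation}
If the data cannot separate $g+u$ from $g-u$, regret of order $\Dd(u)$ is unavoidable under one of them.

Good weights must compare the nearly optimal policies precisely, and may be crude for the others. Which policies are nearly optimal is unknown, so the ISWM alternates between estimating the regret of every policy and choosing new weights. The proof shows that each round either improves these estimates by a fixed factor, or exposes perturbations of $g$ on which every rule has substantial regret.

\section{Formal Results}\label{sec:formal}

Throughout, $n\ge100$, $\delta\in(0,1)$, $M\ge1$ is known, and VC dimensions are at least one.

\begin{ass}\label{a:exp} {\normalfont (Experiment)}
\begin{enumerate}[label=1.\arabic*]
\item {\normalfont (Identification)} $Y=DY_1+(1-D)Y_0$, and $D$ is independent of $(Y_0,Y_1)$ given $X$.
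\item {\normalfont (Overlap)} The propensity score is known and lies in $[\eta,1-\eta]$, with $\eta>0$.
\item {\normalfont (Tails)} $f\le M$ and $\E[\exp(|\Gamma|/M)\mid X]\le2$.
\end{enumerate}
\end{ass}

\begin{ass}\label{a:class} {\normalfont (Classes)}
\begin{enumerate}[label=2.\arabic*]
\item {\normalfont (Smoothness list)} The known sets $F_1\subseteq\dots\subseteq F_K$ are nonempty, closed, convex and symmetric about zero in $L^2(\mu)$. Their elements are bounded by $M$, and $g\in F_K$.
\item {\normalfont (Finite approximation)} There is a finite $\Pi^\circ\subseteq\Pi$ such that each $\pi\in\Pi$ has a $\pi^\circ\in\Pi^\circ$ with $\sup_{g'\in F_K}|\ip{g'}{\pi-\pi^\circ}|\le1/n$.
\end{enumerate}
\end{ass}

The list may consist of H\"older balls, Sobolev balls or additive models. Its last entry may be the set of all functions bounded by $M$, in which case no smoothness is assumed. Let $\mathcal{P}(F)$ collect the distributions that satisfy Assumption \ref{a:exp} and have $g_P\in F$.

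Take $\Pi^\circ$ of minimal size $N$. If $\Pi$ has VC dimension $v$, then under any probability measure it has an $\epsilon$-net in $L^1$ of size at most
\begin{equation}\label{eq:haussler}
e(v+1)(2e/\epsilon)^v,\qquad 0<\epsilon\le1
\end{equation}
\citep{haussler}. So Assumption 2.2 holds for every VC class, with $\log N\le C_M\,v\log n$.

\subsection{Iterated Smoothed Welfare Maximizer Policy}

Let $J=\lceil\log_2n\rceil$. For $j=1,\dots,J$, set aside disjoint subsamples of sizes $n_j=\lfloor n/(2j^2)\rfloor\ge n/(4j^2)$, and put $\delta_j=\delta/(2Kj^2)$. Rounds run from $j=J$ down to $j=1$, so the last round has half of the data. Each round receives a reference policy $\pi_0\in\Pi^\circ$ and regret estimates $r:\Pi^\circ\to[0,\infty)$ with $r(\pi_0)=0$. Initially $r\equiv0$ and $\pi_0$ is arbitrary. Round $j$ has three steps.

\begin{enumerate}
\item \emph{Choose weights.} Call $b$ \emph{$\theta$-accurate for $F$} if, for every $Q\in\mathcal{P}(F)$, a sample of size $n_j$ from $Q$ satisfies
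\begin{equation}\label{eq:acc}
36\,|\hat S_b(\pi)-\ip{g_Q}{\pi-\pi_0}|\le r(\pi)+\theta\quad\text{for all }\pi\in\Pi^\circ
\end{equation}
with probability at least $1-\delta_j$. For each $k$, let $\theta_k$ be $1/n$ plus the infimum of the $\theta\ge0$ for which some $b$ is $\theta$-accurate for $F_k$. Pick a $\theta_k$-accurate smoothing and compute its objective $\hat S^k$ on subsample $j$.
\item \emph{Choose smoothness.} Let $\hat k$ be the smallest $k$ such that $36|\hat S^k(\pi)-\hat S^l(\pi)|\le2r(\pi)+2\theta_l$ for all $l>k$ and $\pi\in\Pi^\circ$.
\item \emph{Update.} Let the new $\pi_0$ maximize $\hat S^{\hat k}$ over $\Pi^\circ$. Let the new $r(\pi)$ be $\hat S^{\hat k}(\pi_0)-\hat S^{\hat k}(\pi)$, rounded down to a multiple of $1/n$.
\end{enumerate}

The ISWM policy $\hat\pi_n$ is the final $\pi_0$. The numbers $\theta_k$ are nondecreasing in $k$, and they are finite because $b=0$ is $36M$-accurate. Rounding leaves countably many possible inputs to each round, so all choices can be fixed in advance and are measurable.

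\subsubsection{Local Optimality of $\hat\pi_n$}

Fix $P$ and a class $F$ on the list that contains $g$. The benchmark needs a family of distributions around $P$. The policy itself does not use this family.

\begin{ass}\label{a:pert} {\normalfont (Regular perturbations)}
There are $\kappa\ge1$, $t_0\in(0,\infty]$ and distributions $P_u$, indexed by $u\in72F$ with $\|u\|\le t_0$, that satisfy Assumptions 1.1 and 1.2, $P_0=P$ and $g_{P_u}=g+u$. The laws of one observation have jointly measurable densities $p_u$ with
\[
\int p_u^5\,p_{u'}^{-4}\le\exp(\kappa\|u-u'\|^2).
\]
\end{ass}

The assumption says that a small change in the treatment effect is hard to detect. Suppose $f$ and $\mathrm{Var}(Y_1\mid X)$ are bounded away from zero. If $Y_1$ is conditionally normal, shifting it by $u/f$ works with $t_0=\infty$. If $Y_1$ is bounded, multiply its conditional density by
\[
1+\frac{u(x)\,(y-\E[Y_1\mid X=x])}{f(x)\,\mathrm{Var}(Y_1\mid X=x)}.
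\]
When $F$ is a H\"older ball on a cube, $\mu$ is uniform and $t_0$ is small, this factor lies in $[1/2,3/2]$. In both cases the integral is at most $1+\kappa\|u-u'\|^2$ for some $\kappa$.

Put $\lambda=\log(1/\delta)$ and $H=\log(N/\delta)$. For integers $m\ge\max\{1,H/t_0^2\}$, define the neighborhood $U_m=\{u\in72F:\|u\|^2\le H/m\}$ and the local minimax regret quantile
\[
\rho_m=\inf\Big\{x\ge0:\ \text{some rule }\tilde\pi\text{ has }\sup_{u\in U_m}P_u^m\big(\Rg_{g+u}(\tilde\pi)>x\big)\le\delta\Big\}.
\]
The rule $\tilde\pi$ uses $m$ observations and takes values in $\Pi$. It may be randomized and may depend on $P$, $F$ and the family $(P_u)$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:exp}--\ref{a:pert} hold, with $\delta\le1/n$ and $K\le n$. There are $C$, depending only on $M$, and $c>0$, depending only on $M$ and $\kappa$, such that the following holds. If $\lfloor cn/J^2\rfloor\ge\max\{1,H/t_0^2\}$, then with probability at least $1-\delta$,
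\[
\Rg(\hat\pi_n)\le C\log\Big(\frac{eH}{\lambda}\Big)\left(\sum_{j=1}^J2^{-j}\rho_{\lfloor cn/j^2\rfloor}+\frac1n\right).
\]
If $\Pi$ has VC dimension $v$, then $\log(eH/\lambda)\le C\log(ev)$.
\end{thm}

For a fixed VC class and $\delta=1/n$, the sample size condition holds for all large $n$, and the leading factor does not grow with $n$. Whenever $\rho_m\le Am^{-a}$ over the sample sizes involved, the sum is at most a constant times $An^{-a}$. A competing rule can beat the benchmark at $P$, for instance by guessing the optimal policy. By the definition of $\rho_m$, it cannot do so throughout the neighborhood of $P$. The ISWM meets the bound at all admissible $P$ and $F$ at once.

The benchmark can be read from the value function. Let
\[
\Omega(t)=\sup\{\Dd(u):u\in72F,\ \|u\|\le t\}.
\]

\begin{corollary}\label{cor:mod}
Under the assumptions of Theorem \ref{thm:main}, for $m\ge\max\{1,H/t_0^2\}$,
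\[
\tfrac12\,\Omega\big(\sqrt{\lambda/(2\kappa m)}\big)\le\rho_m\le\Omega\big(\sqrt{H/m}\big).
\]
Moreover, with probability at least $1-\delta$,
\[
\Rg(\hat\pi_n)\le\sum_{j=1}^J2^{-j}\,\Omega\big(Cj\sqrt{H/n}\big)+C/n.
\]
\end{corollary}

For a fixed VC class, $H$ and $\lambda$ are of the same order. The two bounds on $\rho_m$ then differ only by constants inside and outside $\Omega$.

\subsubsection{Convergence Rate for $\hat\pi_n$}

For the rest of Section \ref{sec:formal}, $\mu$ is Lebesgue measure on $[0,1]^d$, and cubes are axis-parallel subcubes of $[0,1]^d$. Fix an integer $B\ge1$. For $\beta\in[0,B]$, let $F(\beta)$ consist of the functions bounded by $M$ that, on every cube of side $h$, are almost everywhere within $Mh^\beta$ of some polynomial of degree less than $B$. These sets are nested, closed, convex and symmetric. By Taylor's theorem, $F(\beta)$ contains a H\"older ball of order $\beta$. The set $F(0)$ imposes no smoothness.

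\begin{ass}\label{a:bdry} {\normalfont (Decision boundary)}
There are an optimal $\pi^*\in\Pi$, a measurable $w:[0,1]^d\to[0,1]$, and constants $\alpha\in(0,1]$, $s\in(0,d]$ and $C_0$ such that:
\begin{enumerate}[label=4.\arabic*]
\item {\normalfont (Cost of disagreement)} $\Rg(\pi)\ge\int_{\{\pi\ne\pi^*\}}w\,d\mu$ for all $\pi\in\Pi$.
\item {\normalfont (Local margin)} $\mu(I\cap\{w\le t\})\le C_0t^\alpha h^{d-s}$ for all $t>0$ and all cubes $I$ of side $h$.
\end{enumerate}
The boundary is \emph{nondegenerate} if $\alpha=s=1$.
\end{ass}

The usual margin condition limits how many individuals are cheap to misassign. Assumption 4.2 also limits how tightly they cluster. In the nondegenerate case they are no more concentrated than in a thin layer around a hypersurface. Section \ref{sec:ill} gives sufficient conditions, including some for misspecified classes.

\begin{thm}\label{thm:rate}
Let Assumptions \ref{a:exp}, \ref{a:class} and \ref{a:bdry} hold, and let $\Pi$ have VC dimension $v$. Suppose $F(\beta)$ is on the list and contains $g$. Put $\gamma=\min\{\alpha,s/\beta\}$, with $s/0=\infty$. With probability at least $1-\delta$,
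\[
\Rg(\hat\pi_n)\le C\left(\frac{v+\log(K/\delta)}{n}\right)^{\frac{1+\alpha}{2+\gamma}},
\]
where $C$ depends only on $M,d,B,\alpha,s,C_0$. If the list consists of $F(iB/\lceil\log n\rceil)$ for $i=\lceil\log n\rceil,\dots,0$, the bound holds for every $\beta\in[0,B]$ with $g\in F(\beta)$.
\end{thm}

For a nondegenerate boundary and $\beta\ge1$, the exponent is $2\beta/(2\beta+1)$. The policy uses none of $\alpha$, $s$, $C_0$ and $w$. Not knowing $\beta$ only adds a term of order $\log\log n$ to $v$. With $\delta=1/n$ the bound also holds for expected regret, because regret never exceeds $M$.

\subsection{Fixed-Bandwidth Policy}

The weights of the ISWM are defined by an optimization problem for which I have no efficient algorithm. When $\beta$ is known and the boundary is nondegenerate, explicit weights suffice. Let $1/h$ be an integer. Let $T_h$ be the orthogonal projection in $L^2(\mu)$ onto functions that are polynomials of degree less than $B$ on each cell of the grid of side $h$. Let $\hat\pi_n^h$ maximize $n^{-1}\sum_{i=1}^n\Gamma_i\,(T_h\pi)(X_i)$ over $\Pi^\circ$.

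\begin{thm}\label{thm:fixed}
Let Assumptions \ref{a:exp}, \ref{a:class} and \ref{a:bdry} hold, with $\alpha=s=1$ and $g\in F(\beta)$. With probability at least $1-\delta$,
\[
\Rg(\hat\pi_n^h)\le C\left(h^{2\beta}+\frac{\log(2N/\delta)}{nh}\right),
\]
where $C$ depends only on $M,d,B,C_0$.
\end{thm}

For a VC class and $\delta=1/n$, the best bandwidth gives $(v\log n/n)^{2\beta/(2\beta+1)}$. The proof explains why $d$ is absent from the exponent. After smoothing, the variance of the estimated welfare gap between $\pi$ and $\pi^*$ is at most a multiple of $\Rg(\pi)/(nh)$, whatever the shape of $\pi$.

\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
Let $\beta\in[1,B]$ and $\delta<1/16$. There are $c>0$ and $C_0$, depending only on $\eta,M,d,B$, with the following property. In each case below, for every rule $\tilde\pi$ based on $n$ observations, some $P\in\mathcal{P}(F(\beta))$ satisfies Assumption \ref{a:bdry} with $\alpha=s=1$ and
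\[
P^n\Big(\Rg(\tilde\pi)\ge c\,(z/n)^{\frac{2\beta}{2\beta+1}}\Big)>\delta.
\]
\begin{enumerate}
\item $z=\log(1/\delta)\le n$, and $\Pi$ is any class that contains the thresholds $\ind\{x_d>t\}$.
\item $d\ge2$, $z=v\le n^{(d-1)/(2\beta+d)}$, and $\Pi$ is a suitable class, depending on $n$, $v$ and $\beta$, of VC dimension at most $v$.
\end{enumerate}
\end{thm}

In these ranges, the nondegenerate case of Theorem \ref{thm:rate} has the optimal joint dependence on $n$, $v$ and $\delta$ in the worst case over classes, provided $K\le1/\delta$. For thresholds, fixed $\delta<1/16$ and known $\beta$, the minimax regret quantile is of exact order $n^{-2\beta/(2\beta+1)}$. This is the rate that \citet{crippa} derives for the EWM when $\beta=1$, and for the SWM when $\beta\ge2$ is an integer.

\section{Illustration}\label{sec:ill}

Three settings show the scope of Assumption \ref{a:bdry}.

First, let $\Pi$ be any class that contains the first-best policy $\ind\{g>0\}$. Then Assumption 4.1 holds with $w=\min\{|g|,1\}$. Suppose $g$ is continuously differentiable on $[0,1]^d$, and its gradient is nonzero wherever $g=0$. On every small cube close to the zero set, one partial derivative is bounded away from zero. Integrating in that coordinate first gives Assumption 4.2 with $\alpha=s=1$, and larger cubes are handled by subdivision. This is the multivariate form of Crippa's condition that the CATE is not flat at the cutoff.

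Second, let $\Pi=\{\pi_\vartheta\}$ consist of linear index rules, intersections of such rules, or trees of a fixed structure. The first-best policy need not belong to $\Pi$. Suppose $\Rg(\pi_\vartheta)\ge c|\vartheta-\vartheta^*|^2$. This holds on a compact parameter set when welfare is continuous and has a unique interior maximizer with a nonsingular Hessian. If the optimal indices have nonzero slopes, $\pi_\vartheta$ and $\pi_{\vartheta^*}$ disagree only within distance $C|\vartheta-\vartheta^*|$ of finitely many fixed hyperplanes. A small multiple of the distance to these hyperplanes then serves as $w$, again with $\alpha=s=1$.

Third, suppose only that $\Pi$ contains the first-best policy and that $\mu(|g|\le t)\le C_0t^\alpha$, with $C_0\ge1$. This is the case $s=d$. The exponent in Theorem \ref{thm:rate} becomes the larger of $(1+\alpha)/(2+\alpha)$ and $\beta(1+\alpha)/(2\beta+d)$. These are the known exponents for the EWM and for plug-in rules, and the ISWM attains both.

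\section{Conclusion}\label{sec:concl}

Smoothing extends to every VC class. Under the assumptions above, one smoothed policy adapts to unknown smoothness and meets a local minimax benchmark up to a factor logarithmic in the VC dimension. At a nondegenerate boundary it attains the exponent first found for a single cutoff, and that exponent is optimal.

Three questions remain. The first is practical: the constants are large, the weights may be hard to compute, and I have not studied performance at realistic sample sizes. The second is whether the factor $\log(ev)$ and the average over sample sizes in Theorem \ref{thm:main} can be removed. The third concerns restrictions that are not symmetric, such as monotonicity, and models in which the CATE is smooth but the covariate density is not.

\appendix
\section{Proofs}

Constants $C$ may change from line to line. Besides \eqref{eq:haussler}, I use three standard facts.
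\begin{itemize}
\item \emph{Minimax theorem} \citep{sion}. If $L(x,b)$ is continuous and affine in each argument, on convex sets of which the first is compact, then $\max_x\inf_bL=\inf_b\max_xL$.
\item \emph{Entropy inequality.} For probability laws $\nu,\nu_0$ and bounded $Z$, $\E_\nu Z\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}e^Z$.
\item \emph{Testing bound} \citep[Lemma 2.6]{tsy}. For every event $E$,
\begin{equation}\label{eq:bh}
P(E)+P'(E^c)\ge\int\min\{dP,dP'\}\ge\tfrac12e^{-\KL(P\|P')}.
\end{equation}
\end{itemize}

\subsection*{Lemmas}

For a class $F$ on the list, $\ell\ge0$ and $\sigma>0$, let $\Psi(F,\ell,\sigma)$ be the supremum of $\E V(g+u)-V(g)$ over the symmetric random elements $u$ of $72F$ that take at most $2N$ values and satisfy
\begin{equation}\label{eq:mgf}
\E\exp\ip{u}{\phi}\le\exp\big(\ell+\sigma^2\|\phi\|^2/2\big)\quad\text{for all }\phi\in L^2(\mu).
\end{equation}
By symmetry, $\E V(g+u)-V(g)=\E\Dd(u)/2$. The function $\Psi$ is nonnegative and nondecreasing in each argument. Put
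\[
\lambda_j=\log(2/\delta_j),\qquad\sigma_j^2=2\cdot72^2M^3/n_j.
\]

\begin{lem}\label{lem:mgf}
Under Assumption \ref{a:exp}, if $|\phi|\le m/M$, then
\[
\E\exp\Big(\ip{g}{\phi}-\frac1m\sum_{i=1}^m\Gamma_i\phi(X_i)\Big)\le\exp\big(M^3\|\phi\|^2/m\big).
\]
\end{lem}

\begin{proof}
Let $Z=-\Gamma\phi(X)/m$ and $t=M|\phi(X)|/m\le1$. Then $\E Z=-\ip{g}{\phi}/m$. Comparing power series gives $e^Z-1-Z\le t^2(e^{|\Gamma|/M}-1)$. Hence
\[
\log\E e^Z-\E Z\le\E[e^Z-1-Z]\le\E t^2\le M^3\|\phi\|^2/m^2.
\]
Sum over the $m$ independent observations.
\end{proof}

For $\pi\in\Pi^\circ$, let $\Rg^\circ(\pi)=\max_{\pi'\in\Pi^\circ}\ip{g}{\pi'-\pi}$. Then $\Rg^\circ\le\Rg\le\Rg^\circ+1/n$. The \emph{slack} of regret estimates $r$ is the smallest $\epsilon\ge0$ such that
\[
\tfrac12\Rg^\circ(\pi)-\epsilon\le r(\pi)\le\tfrac32\Rg^\circ(\pi)+\epsilon\quad\text{for all }\pi\in\Pi^\circ.
\]

\begin{lem}\label{lem:dual}
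Let Assumptions \ref{a:exp} and \ref{a:class} hold. If round $j$ receives estimates with slack $\epsilon$, then $\theta_k\le2\epsilon+\Psi(F_k,\lambda_j,\sigma_j)+2/n$ for every $k$.
\end{lem}

\begin{proof}
Write $m=n_j$. Take $\theta\ge0$ such that no smoothing is $\theta$-accurate for $F_k$. It suffices to show that $\theta\le2\epsilon+\Psi(F_k,\lambda_j,\sigma_j)+1/n$.

\emph{Step 1: a game.} An adversary is a joint law of three objects: a random $Q$ with finitely many values in $\mathcal{P}(F_k)$, a sample of $m$ independent draws from $Q$, and a choice $\varpi\in\Pi^\circ\cup\{\emptyset\}$. The choice may depend on $Q$ and on the sample, and must satisfy $\Pr(\varpi\ne\emptyset)=\delta_j/2$. Let $\E^*$ denote expectation given $\varpi\ne\emptyset$. For $\pi\in\Pi^\circ$, define
\[
q_\pi=\E^*\ind\{\varpi=\pi\},\qquad a_\pi=\E^*[g_Q\ind\{\varpi=\pi\}],
\]
and define the function $z_\pi$ by
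\[
\ip{z_\pi}{\phi}=\E^*\Big[\ind\{\varpi=\pi\}\frac1m\sum_i\Gamma_i\phi(X_i)\Big].
\]
The right side is at most $e^{\lambda_j}M^2\int|\phi|\,d\mu$ in absolute value, so $z_\pi$ exists and is bounded by $e^{\lambda_j}M^2$.

Mixtures of adversaries are adversaries, and the conditioning event always has the same probability. The vectors $(q,a,z)$ therefore form a bounded convex subset of the Hilbert space $\mathbb{R}^N\times L^2(\mu)^{2N}$. Its norm closure $\mathcal{C}$ is weakly compact. On $\mathcal{C}$, consider the payoff
\[
L=\sum_{\pi\in\Pi^\circ}\big\{36\ip{a_\pi}{\pi-\pi_0}-36\ip{z_\pi}{b_\pi}-q_\pi r(\pi)\big\}.
\]

\emph{Step 2: its value.} Fix $b$. For some $Q$, \eqref{eq:acc} fails with probability above $\delta_j$. Reversing the sign of the outcomes keeps $Q$ in $\mathcal{P}(F_k)$ and reverses all estimation errors. So, for some $Q$, with probability above $\delta_j/2$ there is a $\pi$ with
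\[
36\big(\ip{g_Q}{\pi-\pi_0}-\hat S_b(\pi)\big)-r(\pi)>\theta.
\]
Let $\varpi$ select such a $\pi$, with an independent coin reducing the selection probability to $\delta_j/2$. This adversary has $L\ge\theta$. By the minimax theorem, one point of $\mathcal{C}$ has $L\ge\theta$ for all $b$. As $b$ ranges over a vector space, this point has $z_\pi=0$ for all $\pi$.

\emph{Step 3: a perturbation.} At this point, $a_\pi/q_\pi\in F_k$ if $q_\pi>0$, because $F_k$ is closed and convex. If $q_\pi=0$, then $a_\pi=0$. Draw $\varpi$ from $q$ and put $\bar a=a_\varpi/q_\varpi$. Then
\begin{equation}\label{eq:payoff}
\E\big[36\ip{\bar a}{\varpi-\pi_0}-r(\varpi)\big]\ge\theta.
\end{equation}
For any adversary and any $|\phi|\le m/M$, Jensen's inequality and Lemma \ref{lem:mgf} give
\begin{align*}
\sum_{\pi:q_\pi>0}q_\pi\exp\frac{\ip{a_\pi-z_\pi}{\phi}}{q_\pi}
&\le\E^*\exp\Big(\ip{g_Q}{\phi}-\frac1m\sum_i\Gamma_i\phi(X_i)\Big)\\
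&\le\exp\big(\lambda_j+M^3\|\phi\|^2/m\big).
\end{align*}
This bound passes to norm limits, since terms with $q_\pi\to0$ are nonnegative and can be dropped. Hence
\[
\E\exp\ip{\bar a}{\phi}\le\exp\big(\lambda_j+M^3\|\phi\|^2/m\big).
\]
The restriction on $\phi$ can be removed. Indeed, the part $\phi''=\phi\ind\{|\phi|>m/M\}$ is orthogonal to the rest of $\phi$, and $\ip{\bar a}{\phi''}\le M\int|\phi''|\,d\mu\le M^3\|\phi''\|^2/m$. Thus $u=\pm72\bar a$, with an independent fair sign, satisfies \eqref{eq:mgf} with $(\ell,\sigma)=(\lambda_j,\sigma_j)$.

\emph{Step 4: conclusion.} Evaluate $g+72\bar a$ at $\varpi$ and $g-72\bar a$ at $\pi_0$. Since $\Rg\le2r+2\epsilon+1/n$ on $\Pi^\circ$ and $r(\pi_0)=0$,
\begin{align*}
\Dd(u)&\ge72\ip{\bar a}{\varpi-\pi_0}-\Rg(\varpi)-\Rg(\pi_0)\\
&\ge2\big[36\ip{\bar a}{\varpi-\pi_0}-r(\varpi)\big]-4\epsilon-2/n.
\end{align*}
By \eqref{eq:payoff}, $\Psi(F_k,\lambda_j,\sigma_j)\ge\E\Dd(u)/2\ge\theta-2\epsilon-1/n$.
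\end{proof}

\begin{lem}\label{lem:rec}
Let Assumptions \ref{a:exp} and \ref{a:class} hold. With probability at least $1-\delta$, every $F$ on the list that contains $g$ satisfies
\[
\Rg(\hat\pi_n)\le\sum_{j=1}^J2^{-j}\Psi(F,\lambda_j,\sigma_j)+\frac{M+7}{n}.
\]
\end{lem}

\begin{proof}
By monotonicity, it suffices to treat the smallest $k$ with $g\in F_k$. Write $\Psi_j=\Psi(F_k,\lambda_j,\sigma_j)$. Each subsample is independent of the input to its round. So, with probability at least $1-K\sum_j\delta_j\ge1-\delta$, the objective $\hat S^l$ satisfies \eqref{eq:acc} with $\theta_l$ and the true $g$, for all $l\ge k$ and in all rounds. Work on this event.

Let $\epsilon_{j+1}$ and $\epsilon_j$ be the slacks before and after round $j$. The index $k$ passes the test in the second step, so $\hat k\le k$. Put $\err(\pi)=\hat S^{\hat k}(\pi)-\ip{g}{\pi-\pi_0}$. Comparing $\hat S^{\hat k}$ with $\hat S^k$ gives $36|\err(\pi)|\le3r(\pi)+3\theta_k$. Therefore
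\[
|\err(\pi)|\le\tfrac18\Rg^\circ(\pi)+y,\qquad y=(\epsilon_{j+1}+\theta_k)/12.
\]
For any $\pi,\pi'\in\Pi^\circ$,
\[
\hat S^{\hat k}(\pi')-\hat S^{\hat k}(\pi)=\Rg^\circ(\pi)-\Rg^\circ(\pi')+\err(\pi')-\err(\pi).
\]
This is at most $\frac98\Rg^\circ(\pi)+2y$ for every $\pi'$. It is at least $\frac78\Rg^\circ(\pi)-2y$ when $\Rg^\circ(\pi')=0$. The new $r(\pi)$ is the maximum over $\pi'$, rounded down. By Lemma \ref{lem:dual},
\[
\epsilon_j\le2y+\frac1n\le\frac{\epsilon_{j+1}}2+\frac{\Psi_j}6+\frac4{3n}.
\]
As $\epsilon_{J+1}\le M/2$ and $2^{-J}\le1/n$, iteration gives $\epsilon_1\le\frac13\sum_j2^{-j}\Psi_j+(M/2+8/3)/n$. The final estimate vanishes at $\hat\pi_n$, so $\Rg(\hat\pi_n)\le2\epsilon_1+1/n$.
\end{proof}

\begin{lem}\label{lem:low}
Let Assumptions \ref{a:exp}--\ref{a:pert} hold, with $\delta\le1/n$ and $m\ge\max\{1,H/t_0^2\}$.
\begin{enumerate}[label=(\alph*)]
\item If $u\in U_m$ and $\kappa m\|u\|^2\le\lambda/2$, then $\Dd(u)\le2\rho_m$.
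\item For every $\sigma>0$, $\Psi(F,4\lambda,\sigma)\le\frac12\Omega(\sigma\sqrt{10H})+144M\delta$.
\item If $40\kappa m\sigma^2\le1$, then $\Psi(F,4\lambda,\sigma)\le C\log(eH/\lambda)\,(\rho_m+M\delta)$, with $C$ universal.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By Jensen's inequality, $\KL(P_u\|P_{-u})\le\frac14\log\int p_u^5p_{-u}^{-4}\le\kappa\|u\|^2$. Let $2x<\Dd(u)$. By \eqref{eq:pair}, for any rule, one of the events $\{\Rg_{g+u}(\tilde\pi)>x\}$ and $\{\Rg_{g-u}(\tilde\pi)>x\}$ must occur. By \eqref{eq:bh}, their probabilities under $P_u^m$ and $P_{-u}^m$ sum to at least $\sqrt\delta/2$. This exceeds $2\delta$, because $\delta<1/16$. Hence $\rho_m\ge\Dd(u)/2$.

(b) Let $u$ be admissible for $\Psi(F,4\lambda,\sigma)$. Apply the entropy inequality to $Z=\ip{u}{\phi}$ with $\phi=\E_\nu u/\sigma^2$. For every law $\nu$, \eqref{eq:mgf} then gives
\begin{equation}\label{eq:transport}
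\|\E_\nu u\|^2\le2\sigma^2\big(\KL(\nu\|\mathrm{law}(u))+4\lambda\big).
\end{equation}
Form $u_0$ by replacing with zero each value of $u$ that has probability below $\delta/N$. These values have total probability at most $2\delta$, so $\E V(g+u)\le\E V(g+u_0)+144M\delta$. The variable $u_0$ is symmetric. It still satisfies \eqref{eq:mgf}, because $\cosh\ge1$. Applying \eqref{eq:transport} to point masses at the remaining values gives
\[
\|u_0\|^2\le2\sigma^2(H+4\lambda)\le10\sigma^2H.
\]
Since $\E V(g+u_0)-V(g)=\E\Dd(u_0)/2$, part (b) follows.

(c) Now $u_0$ takes values in $U_m$. Given $u_i$, draw a fresh sample of size $m$ from $P_{u_i}$, and let $u_{i+1}$ be the conditional mean of $u_i$ given this sample alone. Every $u_i$ has mean zero and lies in the convex hull of the finitely many values of $u_0$, hence in $U_m$. By Jensen's inequality, every $u_i$ satisfies \eqref{eq:mgf} and therefore \eqref{eq:transport}.

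\emph{Each step loses little value.} For $x>\rho_m$, some rule $\tilde\pi$ has expected regret at most $x+73M\delta$ throughout $U_m$. Apply it to the sample from $P_{u_i}$. Since $\E\ip{g+u_i}{\tilde\pi}=\E\ip{g+u_{i+1}}{\tilde\pi}\le\E V(g+u_{i+1})$, letting $x\downarrow\rho_m$ gives
\begin{equation}\label{eq:step}
\E V(g+u_i)-\E V(g+u_{i+1})\le\rho_m+73M\delta.
\end{equation}

\emph{Each step shrinks the perturbation.} Put $\mathcal{E}_i=\log\E\exp(2\|u_i\|^2/\sigma^2)$, so that $\mathcal{E}_0\le20H$. Let $\mathbf{p}_u$ be the density of $m$ observations from $P_u$, and let $\bar{\mathbf{p}}=\E\mathbf{p}_{u_i}$. Let $G$ be the relative entropy of the posterior of $u_i$ with respect to its prior. Thus $G$ is the posterior mean of $\log(\mathbf{p}_{u_i}/\bar{\mathbf{p}})$. Let $u_i'$ be an independent copy of $u_i$. Jensen's inequality, applied twice, and Assumption \ref{a:pert} give
\[
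\E e^{4G}\le\E\int\mathbf{p}_{u_i}^5\bar{\mathbf{p}}^{-4}\le\E\int\mathbf{p}_{u_i}^5\mathbf{p}_{u_i'}^{-4}\le\E e^{\kappa m\|u_i-u_i'\|^2}\le\Big(\E e^{2\kappa m\|u_i\|^2}\Big)^2.
\]
Since $\kappa m\sigma^2\le1/40$, the last expression is at most $\exp(2\kappa m\sigma^2\mathcal{E}_i)\le\exp(\mathcal{E}_i/2)$. By \eqref{eq:transport}, $2\|u_{i+1}\|^2/\sigma^2\le4G+16\lambda$. Hence
\[
\mathcal{E}_{i+1}\le\mathcal{E}_i/2+16\lambda.
\]

\emph{The last step.} For $i^*=\lceil\log_2(20H/\lambda)\rceil$, the recursion gives $\mathcal{E}_{i^*}\le33\lambda$. By Markov's inequality, $\|u_{i^*}\|^2\le17\sigma^2\lambda$ with probability at least $1-\delta$. On this event $\kappa m\|u_{i^*}\|^2\le\lambda/2$, so part (a) applies. Also, $\E V(g-u_{i^*})\ge V(g)$ by convexity. Therefore
\[
\E V(g+u_{i^*})-V(g)\le\E\Dd(u_{i^*})\le2\rho_m+144M\delta.
\]
Adding \eqref{eq:step} for $i<i^*$ and the error from replacing $u$ by $u_0$ proves (c).
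\end{proof}

\begin{lem}\label{lem:chain}
Let $\Pi$ have VC dimension $v$. Let $\nu$ be a measure of total mass at most $\bar\nu$, and put $d_\nu(\pi,\pi')=\nu(\pi\ne\pi')$. Let $(Z_\pi)$ have paths that are uniformly continuous in $d_\nu$, with $Z_{\pi^*}=0$. Suppose that for some $\zeta>0$ and $\ell\ge0$,
\[
\E\exp\big(x(Z_\pi-Z_{\pi'})\big)\le\exp\big(\ell+x^2\zeta\,d_\nu(\pi,\pi')/2\big)\quad\text{for all }x,\pi,\pi'.
\]
Then, with $y=\zeta(v+\ell)$ and a universal $C$,
\[
\E\sup_\pi\big\{Z_\pi-\tfrac12d_\nu(\pi,\pi^*)\big\}\le Cy\log(e+\bar\nu/y).
\]
\end{lem}

\begin{proof}
Put $\Lambda=\log(e+\bar\nu/y)$. By \eqref{eq:haussler}, there are nets $\Pi_i\subseteq\Pi$ of radius $4^{-i}y$ with $\log|\Pi_i|\le Cv(\Lambda+i)$. Any finite family of random variables satisfies $\E\max_kW_k\le x^{-1}\log\sum_k\E e^{xW_k}$ for $x>0$. With $x=1/\zeta$, this gives
\[
\E\max_{\pi\in\Pi_0}\big\{Z_\pi-\tfrac12d_\nu(\pi,\pi^*)\big\}\le\zeta(\ell+\log|\Pi_0|)\le Cy\Lambda.
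\]
Link each element of $\Pi_i$ to a nearest element of $\Pi_{i-1}$. After optimizing over $x$, the expected largest increment of $Z$ along these links is at most
\[
\sqrt{2\zeta\,4^{1-i}y\,(\ell+\log|\Pi_i|)}\le Cy\,2^{-i}\sqrt{\Lambda+i}.
\]
These bounds sum to at most $Cy\Lambda$. Any chain of links has total length at most $2y$, so it changes $\frac12d_\nu(\cdot,\pi^*)$ by at most $y$. The bound thus holds for the maximum over each $\Pi_i$, uniformly in $i$. Let $i\to\infty$ and use continuity and Fatou's lemma, adding $\pi^*$ to every net so that the maxima are nonnegative.
\end{proof}

\subsection*{Theorem \ref{thm:main}}

\begin{proof}
Since $K\le n$, $2j^2\le n$ and $n\le1/\delta$, we have $\lambda_j=\log(4Kj^2/\delta)\le4\lambda$. Also $\sigma_j^2\le8\cdot72^2M^3j^2/n$. Take $c=1/(320\cdot72^2\kappa M^3)$. Then $m=\lfloor cn/j^2\rfloor$ satisfies $40\kappa m\sigma_j^2\le1$. Apply Lemma \ref{lem:low}(c) to each term in Lemma \ref{lem:rec}. For a VC class, $H/\lambda=1+(\log N)/\lambda\le1+C_Mv$.
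\end{proof}

\subsection*{Corollary \ref{cor:mod}}

\begin{proof}
The lower bound on $\rho_m$ is Lemma \ref{lem:low}(a), because $\lambda/(2\kappa)\le H$. For the upper bound, ignore the data and choose a policy with $\Rg_g(\pi)$ arbitrarily small. By \eqref{eq:pair}, its regret at $g+u$ is at most $\Dd(u)+2\Rg_g(\pi)$. The last claim follows from Lemmas \ref{lem:rec} and \ref{lem:low}(b).
\end{proof}

\subsection*{Theorem \ref{thm:rate}}

By rescaling to the unit cube, $|T_h\phi|\le Ch^{-d}\int_I|\phi|\,d\mu$ on each cell $I$. As $T_h$ reproduces polynomials of degree less than $B$, it follows that
\begin{equation}\label{eq:proj}
\begin{gathered}
\|T_h\phi\|_\infty\le C\|\phi\|_\infty,\qquad\|T_h\phi\|^2\le Ch^{-d}\sum_I\Big(\int_I|\phi|\,d\mu\Big)^2,\\
\|u-T_hu\|_\infty\le C_1h^\beta\quad\text{for }u\in72F(\beta),
\end{gathered}
\end{equation}
where $C_1\ge1$ depends only on $M,d,B$.

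\begin{proof}
Put $\Delta=(\sigma^2(v+\ell))^{1/(2+\gamma)}$. I first show that
\begin{equation}\label{eq:psi}
\Psi(F(\beta),\ell,\sigma)\le C\Delta^{1+\alpha}.
\end{equation}
This is trivial if $\Delta\ge1$, so let $\Delta<1$. An admissible $u$ has mean zero, and hence
\[
\E V(g+u)-V(g)=\E\sup_\pi\big\{\ip{u}{\pi-\pi^*}-\Rg(\pi)\big\}.
\]

Let $t_i=2^i\Delta$. Partition the cube into $S_0=\{w\le t_0\}$ and $S_i=\{t_{i-1}<w\le t_i\}$ for $i\ge1$. Only layers with $t_i<2$ can be nonempty. Let $\nu_i$ be $t_i/2$ times the restriction of $\mu$ to $S_i$. By Assumption \ref{a:bdry}, its mass is at most $C_0t_i^{1+\alpha}$, and
\[
\Rg(\pi)\ge\sum_{i\ge0}d_{\nu_i}(\pi,\pi^*)-C_0\Delta^{1+\alpha}.
\]

Each layer gets its own smoothing operator $T^{(i)}$. If $\gamma=\alpha$, let $T^{(i)}$ be the identity. Otherwise $\gamma=s/\beta$, and I take $T^{(i)}=T_{h_i}$ with $1/h_i=\lceil(4C_1/t_i)^{1/\beta}\rceil$, so that $h_i^{-s}\le Ct_i^{-\gamma}$. In both cases $\|u-T^{(i)}u\|_\infty\le t_i/4$. Define
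\[
Z^i_\pi=\ip{u}{T^{(i)}[(\pi-\pi^*)\ind_{S_i}]}.
\]
The operators are self-adjoint, so $\ip{u}{(\pi-\pi^*)\ind_{S_i}}\le Z^i_\pi+\frac12d_{\nu_i}(\pi,\pi^*)$. Therefore
\begin{equation}\label{eq:layers}
\E V(g+u)-V(g)\le C_0\Delta^{1+\alpha}+\sum_i\E\sup_\pi\big\{Z^i_\pi-\tfrac12d_{\nu_i}(\pi,\pi^*)\big\}.
\end{equation}

For $\phi=(\pi-\pi')\ind_{S_i}$,
\[
\|T^{(i)}\phi\|^2\le Ct_i^{\alpha-\gamma}\int|\phi|\,d\mu=2Ct_i^{\alpha-\gamma-1}d_{\nu_i}(\pi,\pi').
\]
For the identity this is immediate. For $T_{h_i}$ it follows from \eqref{eq:proj}, because each cell has $\int_I|\phi|\,d\mu\le C_0t_i^\alpha h_i^{d-s}$. The paths of $Z^i$ are Lipschitz in $d_{\nu_i}$, as $T^{(i)}u$ is bounded. By \eqref{eq:mgf}, Lemma \ref{lem:chain} applies with
\[
\zeta=C\sigma^2t_i^{\alpha-\gamma-1},\qquad y=C\Delta^{1+\alpha}2^{i(\alpha-\gamma-1)},\qquad\bar\nu/y\le C2^{i(2+\gamma)}.
\]
Since $\alpha\le1$, the $i$th term in \eqref{eq:layers} is at most $C\Delta^{1+\alpha}2^{-i\gamma}(1+i)$. Summing, with $\gamma\ge\min\{\alpha,s/B\}$, proves \eqref{eq:psi}.

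Next, $\sigma_j^2(v+\lambda_j)\le Cj^3(v+\log(K/\delta))/n$. Inserting \eqref{eq:psi} in Lemma \ref{lem:rec} gives the stated bound. The term of order $1/n$ is absorbed because the exponent is below one.

For the last claim, round $\beta$ down to the grid. The exponent is a Lipschitz function of $\beta$, so it changes by $O(1/\log n)$. If the base of the power lies in $[1/n,1]$, this costs a constant factor. If the base exceeds one, the bound follows from $\Rg\le M$.
\end{proof}

\subsection*{Theorem \ref{thm:fixed}}

\begin{proof}
Fix $\pi$ and let $A=\{\pi\ne\pi^*\}$. For a cell $I$, apply Assumption 4.2 with $t=\mu(A\cap I)/(2C_0h^{d-1})$. At least half of $A\cap I$ has $w>t$, so
\[
\mu(A\cap I)^2\le4C_0h^{d-1}\int_{A\cap I}w\,d\mu.
\]
Summing over cells gives $\sum_I\mu(A\cap I)^2\le4C_0h^{d-1}\Rg(\pi)$. The same argument on the whole cube gives $\mu(A)^2\le4C_0\Rg(\pi)$.

Put $\phi_\pi=T_h(\pi-\pi^*)$. By \eqref{eq:proj}, $\|\phi_\pi\|_\infty\le C$ and $\|\phi_\pi\|^2\le C\Rg(\pi)/h$. The bias satisfies
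\[
|\ip{g}{\phi_\pi}+\Rg(\pi)|=|\ip{T_hg-g}{\pi-\pi^*}|\le C_1h^\beta\mu(A)\le\tfrac14\Rg(\pi)+Ch^{2\beta}.
\]
Let $W_\pi=n^{-1}\sum_i\Gamma_i\phi_\pi(X_i)$ and $x=c'nh$, with $c'$ small. Lemma \ref{lem:mgf}, applied to $\pm x\phi_\pi$, gives $\E\exp(\pm x(W_\pi-\ip{g}{\phi_\pi}))\le\exp(x\Rg(\pi)/4)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, all $\pi\in\Pi^\circ$ satisfy
\[
|W_\pi+\Rg(\pi)|\le\tfrac12\Rg(\pi)+y,\qquad y=Ch^{2\beta}+\log(2N/\delta)/x.
\]
The policy $\hat\pi^h_n$ maximizes $W_\pi$ over $\Pi^\circ$. Comparing it with an element of $\Pi^\circ$ whose regret is at most $1/n$ gives $\Rg(\hat\pi^h_n)\le3/n+4y$.
\end{proof}

\subsection*{Theorem \ref{thm:lower}}

\begin{proof}
I use the two-point method and Assouad's method \citep[Chapter 2]{tsy}. Put $h=(z/n)^{1/(2\beta+1)}\le1$ and $\Delta=c_1h^\beta$, with $c_1\le1/4$ small. Write $x=(x',x_d)$ and $y=x_d-1/2$.

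In case 1, let $v'=1$ and $\psi_1\equiv1$. In case 2, divide $[0,1]^{d-1}$ into $v'=\lfloor v^{1/(d-1)}\rfloor^{d-1}\ge2^{1-d}v$ equal cubes. Their side is at least $h$, by the restriction on $v$. Let $\psi_1,\dots,\psi_{v'}$ be rescaled copies of one smooth nonzero bump with values in $[0,1]$, each supported inside one cube.

Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and to zero outside $[-1/2,1/2]$. For $\omega\in\{-1,1\}^{v'}$, put $\psi_\omega=\sum_k\omega_k\psi_k$ and
\[
g_\omega(x)=c_2\big\{y-\Delta\,\chi(y/h)\,\psi_\omega(x')\big\}.
\]
Under $P_\omega$, let $X$ be uniform, $Y_0=s_0\xi_0$ and $Y_1=g_\omega(X)+s_0\xi_1$. Here $s_0=\eta M/4$, and $\xi_0,\xi_1$ are independent standard normals.

\emph{The assumptions hold.} The second term in braces is bounded by $\Delta$, and its derivatives of order $B$ are bounded by $C\Delta h^{-B}$. On a cube of side $h'\ge h$, approximate it by zero. On a smaller cube, use its Taylor polynomial. In both cases the error is at most $C(h')^\beta$. The term $y$ is itself an allowed polynomial if $B\ge2$, and is within $h'$ of a constant if $B=\beta=1$. For small $c_2$, therefore, $g_\omega\in F(\beta)$ and $|g_\omega|\le\min\{s_0,1\}$. Then $|\Gamma|/M\le(1+|\xi_D|)/4$, which gives Assumption 1.3.

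Since $\Delta/h\le c_1$, a small $c_1$ ensures $\partial g_\omega/\partial x_d\ge c_2/2$. The first-best policy is then $\pi_\omega=\ind\{y>\Delta\psi_\omega(x')\}$. In case 1 it is a threshold. In case 2, let $\Pi=\{\pi_\omega\}$, which has $2^{v'}$ elements and VC dimension at most $v$. Assumption \ref{a:bdry} holds with $w=|g_\omega|$, $\alpha=s=1$ and $C_0=4/c_2$.

\emph{Regret.} On $E_k=\{|y|<\Delta\psi_k(x')/2\}$, the function $g_\omega$ has sign $-\omega_k$ and absolute value at least $c_2\Delta\psi_k/2$. Hence $\Rg_{g_\omega}(\pi)\ge\sum_kL_k(\pi,\omega_k)$, where
\[
L_k(\pi,\omega_k)=\int_{E_k}\tfrac12c_2\Delta\psi_k\,\ind\big\{\pi\ne\ind\{\omega_k=-1\}\big\}\,d\mu.
\]
For every $\pi$, $L_k(\pi,1)+L_k(\pi,-1)=\bar L/v'$, where $\bar L=c_3\Delta^2$ for a constant $c_3>0$. If $\omega$ and $\omega'$ differ in one coordinate,
\[
\KL(P_\omega^n\|P_{\omega'}^n)\le\frac{n\|g_\omega-g_{\omega'}\|^2}{2s_0^2}\le\frac{Cn\Delta^2h}{v'}=\frac{Cc_1^2z}{v'}.
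\]

In case 1, a small $c_1$ makes this at most $\frac12\log(1/\delta)$. By \eqref{eq:bh}, one of the two distributions gives regret at least $\bar L/2$ with probability at least $\sqrt\delta/4>\delta$.

In case 2, a small $c_1$ and Pinsker's inequality make the total variation distance at most $1/2$. Under a uniform prior on $\omega$, each $L_k(\tilde\pi,\omega_k)$ then has mean at least $\bar L/(4v')$. Their sum lies in $[0,\bar L]$ and has mean at least $\bar L/4$. It is therefore at least $\bar L/8$ with probability at least $1/8>\delta$, and the same holds under some $P_\omega$. Since $\bar L$ is a constant multiple of $(z/n)^{2\beta/(2\beta+1)}$, the theorem follows.
\end{proof}

\end{document}
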